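\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{definition}{\indent Definition}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{corollary}{\indent Corollary}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}

\title{Neighborhood Preserving Embedding is BQP-complete,\\
and its quantum speedup is a power equal to the intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neighborhood Preserving Embedding (NPE) and its nonlinear parent, Locally Linear Embedding (LLE), reduce dimensionality by preserving the weights that reconstruct each data point from its neighbors. Pan et al.\ gave a quantum algorithm for the spectral regression form of NPE with cost $\widetilde O(m^{3/2})$ on $m$ points [arXiv:2110.11541]. That work proves no classical lower bound and leaves open how large the true advantage is. We answer this question when the points and their neighbor lists can be queried. Let $\Delta$ be the singular value gap of the embedding. On data of fixed intrinsic dimension $D$, computing the transformation matrix as a classical output takes $\Theta(1/\Delta)$ quantum queries and $\Delta^{-D+o(1)}$ classical queries. The speedup is therefore the $D$th power. When $D$ may grow, $\polylog(m)$ quantum queries suffice on instances that need $m^{1-o(1)}$ classical queries, and the problem is BQP-complete for succinctly described data. No guiding vector is needed. The main tool is a construction that realizes any bounded local matrix with unit row sums, up to scale, within the reconstruction weights of a point cloud. It works for both standard neighbor rules, with or without regularization, and it gives the same lower bounds for LLE.
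\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for factoring, search and linear systems \cite{Shor,Grover,HHL} have prompted a long search for speedups in machine learning. A faster quantum algorithm does not by itself establish such a speedup, since the classical algorithm it is compared with may not be the best one. Quantum principal component analysis \cite{LMR}, for instance, lost its exponential advantage once classical algorithms were given comparable access to the data \cite{Tang}.

Manifold learning is the part of Dimensionality Reduction (DR) that uses the local geometry of a data set. One of its basic methods is Locally Linear Embedding (LLE) \cite{RS,SR}. It writes each point as an affine combination of its neighbors and then looks for low-dimensional coordinates that obey the same relations. Neighborhood Preserving Embedding (NPE) \cite{He} asks in addition that these coordinates be linear in the data, so its output is a transformation matrix $A$.

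Quantum algorithms have been proposed for LLE \cite{QLLE} and for diffusion maps \cite{QDM,QianLi}. Their speedups are measured against particular classical methods, as Qian and Li point out for their own \cite{QianLi}. Hardness results are known for other spectral problems. These include singular value problems for arbitrary sparse matrices with a guiding vector \cite{GLG}, and an exponential space advantage for sparse principal component analysis, also with a guiding vector \cite{Zhao}. For geometrically local matrices, Montanaro and Pallister found a polynomial speedup over known finite element methods that grows with the spatial dimension \cite{MP}. Sakamoto and Fujii showed by a light-cone argument that short-time local dynamics can be simulated classically with polynomial overhead \cite{SF}.

For NPE, Liang et al.\ gave a variational algorithm \cite{Liang}. Pan et al.\ \cite{Pan} objected that it has no provable advantage, and gave an algorithm of cost $\widetilde O(m^{3/2})$ for $m$ points that outputs the columns of $A$ as quantum states. They also raised the question of quantum advantage for nonlinear DR. Two things remain unknown after their work: (1) whether \emph{every} classical algorithm is slower, and (2) how large the speedup can be. The hardness results above do not settle either one. In NPE the matrix is not part of the input. It is produced from a Euclidean point cloud by a neighbor search and a least-squares fit, and it is not clear which matrices can arise in this way.

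In this paper we answer both questions for the form of NPE used in \cite{Pan}, given access to the points and their neighbor lists. The relevant parameter is the singular value gap $\Delta$ of the embedding. For data of fixed intrinsic dimension $D$, the quantum query complexity is $\Theta(1/\Delta)$ and the classical one is $\Delta^{-D+o(1)}$ (Theorem~\ref{th:fixed}). In particular, the exponent given by the light-cone argument is optimal. For unbounded $D$ the speedup is exponential in the query model, and the succinct problem is BQP-complete (Theorem~\ref{th:bqp}). The lower bounds extend to LLE (Corollary~\ref{cor}). To our knowledge, no superpolynomial separation was known for either method.

Two features of NPE drive the proofs. First, $A$ depends on the LLE eigenvectors only through their overlaps with the columns of the data matrix, so the data supply their own guiding vectors. Second, reconstruction weights may be negative, and we show that they can be prescribed by attaching a few auxiliary points to each data point (Lemma~\ref{le:real}). This lemma is the main new tool. We combine it with known ones: singular value transformation \cite{GSLW}, the Feynman--Kitaev clock \cite{KSV} in a cyclic form as in \cite{HHL}, the encoding of signs in the odd sector of a doubled space \cite{JGL}, and the Forrelation lower bound \cite{AA,BS}. The idea of showing that a geometrically defined family of matrices is as hard as general ones appears, for classical linear solvers, in the work of Kyng and Zhang \cite{KZ}.

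Section~\ref{sec:2} reviews NPE and states the computational problem. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:real} constructs point clouds with prescribed weights, and Sec.~\ref{sec:circ} uses them to encode a quantum circuit. Section~\ref{sec:total} proves the main theorems and compares them with earlier work. We conclude in Sec.~\ref{sec:4}.

\section{Review of the classical NPE}
\label{sec:2}

Let $X$ be the $m\times n$ matrix whose rows are the data points $\bv x_i$, and let $X_{\cdot l}$ be its $l$th column. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Singular values are listed in increasing order, $\sigma_0\le\sigma_1\le\cdots$. NPE has three steps.

Step 1: Choose the set $Q_i$ of neighbors of each point. Under the \emph{radius rule} these are the other points within distance $r$. Under the \emph{kNN rule} they are the $k$ nearest other points.

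Step 2: Fit the weights. Let $C^{(i)}$ be the Gram matrix of the vectors $\bv x_j-\bv x_i$, $j\in Q_i$. The $i$th row of $W$ is supported on $Q_i$ and minimizes
\begin{equation}\label{eq:fit}
 \Big\|\bv x_i-\sum_{j\in Q_i}w_j\bv x_j\Big\|^2+\lambda_i\|w\|^2,
 \qquad \sum_j w_j=1 .
\end{equation}
Here $\lambda_i=\lambda+\lambda'\,\Tr C^{(i)}$, with fixed $\lambda,\lambda'\in[0,10^{-3}]$. The unregularized fit of \cite{Pan} is $\lambda=\lambda'=0$, and $\lambda'>0$ gives the usual trace regularizer \cite{SR}. The objective equals $w^T(C^{(i)}+\lambda_iI)w$. If this matrix is positive definite, the minimizer is the unique feasible $w$ for which all entries of $(C^{(i)}+\lambda_iI)w$ are equal.

Step 3: Compute the embedding. The matrix $M=(I-W)^T(I-W)$ annihilates the all-ones vector $\bv 1$. Let $Z=(\bv z_1,\dots,\bv z_d)$ consist of its $d\le n$ bottom orthonormal eigenvectors orthogonal to $\bv 1$. This is the output of LLE. As in \cite{Pan}, the output of NPE is obtained by spectral regression \cite{Cai}:
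\begin{equation}\label{eq:A}
 A=\Sigma^{-1}X^TZ,\qquad \Sigma=X^TX+\alpha I .
\end{equation}

We now fix the input model. Let $\widehat Q_i=\{j: j\in Q_i \text{ or } i\in Q_j\}$. A \emph{query} to $i$ returns $\bv x_i$, $Q_i$ and $\widehat Q_i$. Quantum algorithms may query in superposition. Our classical lower bounds also allow reading the data structure for $X$ that is assumed in \cite{Pan,KP}. It stores the entries, partial sums of squares within each row, and partial sums of the squared row norms, so it supports length-squared sampling.

\begin{definition}[NPE problem]\label{def:npe}
We are given $m,n,d,\alpha$, an accuracy $\epsilon\le1$, and numbers $k_{\max}$, $\kappa_{\max}$, $\theta$, $\Delta\le1$ and $\mu\ge1$ with the following promises.
\begin{enumerate}
\item[(P1)] Every $Q_i$ is nonempty, $|\widehat Q_i|\le k_{\max}$, and $C^{(i)}+\lambda_iI$ has condition number at most $\kappa_{\max}$.
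\item[(P2)] $\sigma_d(I-W)\le\theta$ and $\sigma_{d+1}(I-W)\ge\theta+\Delta$.
\item[(P3)] $\Sigma$ is invertible and $\bv x_i^T\Sigma^{-1}\bv x_i\le\mu/m$ for all $i$.
\end{enumerate}
With probability at least $2/3$, the algorithm must output a classical matrix $\widetilde A$ such that, for some orthogonal $d\times d$ matrix $O$,
\begin{equation}\label{eq:err}
 \|\Sigma^{1/2}(\widetilde A-AO)\|_F\le\epsilon .
\end{equation}
\end{definition}

Promise (P2) makes the embedding well defined up to the rotation $O$. Promise (P3) is the usual bound on leverage scores. The square of the left side of Eq.~(\ref{eq:err}) is the excess of the ridge objective $\|X\widetilde A-ZO\|_F^2+\alpha\|\widetilde A\|_F^2$ over its minimum.

\begin{definition}
The data have \emph{intrinsic dimension at most $D$}, with constant $K$, if the graph with adjacency lists $\widehat Q_i$ has at most $KR^D$ vertices within $R$ steps of any vertex, for every integer $R\ge1$.
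\end{definition}

\section{The quantum speedup for NPE}

\subsection{Algorithms to compute the transformation matrix $A$}
\label{sec:alg}

\begin{theorem}\label{th:alg}
Let $\mathcal P$ denote a fixed polynomial in $n,k_{\max},\kappa_{\max},\mu$ and $1/\epsilon$. A quantum algorithm solves the NPE problem with $\mathcal P/\Delta$ queries. Its gate count is larger by a factor polynomial in these parameters, $\log(m/\Delta)$ and the bit length of the data. If the intrinsic dimension is at most $D$, a randomized algorithm solves the problem with $K\mathcal P\,(\mathcal P/\Delta)^D$ queries.
\end{theorem}

\subsubsection{Algorithm details}

We use four known results.

\begin{lemma}[\cite{GSLW}]\label{le:qsvt}
Let $G$ be a real matrix with at most $s$ nonzero entries in each row and column, each of magnitude at most $b$. Let $\theta\ge0$, $\theta+\Delta\le sb$ and $0<\delta<1/2$. There is a real even polynomial $p$ of degree $O(sb\Delta^{-1}\log(1/\delta))$ such that $|p|\le1$ on $[-sb,sb]$, $|p-1|\le\delta$ on $[0,\theta]$, and $|p|\le\delta$ on $[\theta+\Delta,sb]$. A unitary whose top-left block is $p(\sqrt{G^TG})$ can be implemented with $O(\deg p)$ queries to the positions and values of the nonzero entries of $G$.
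\end{lemma}

The phase angles of this circuit do not depend on the data. They are computed beforehand in time polynomial in $\deg p$ and the number of bits required \cite{Haah}.

\begin{lemma}[Hadamard test and \cite{BHMT}]\label{le:ae}
A real amplitude $\bra0V\ket0$ can be estimated to within $\delta$, with failure probability $\delta'$, from $O(\delta^{-1}\log(1/\delta'))$ controlled uses of $V$ and $V^\dagger$.
\end{lemma}

\begin{lemma}[\cite{Tropp}]\label{le:ch}
Let a random positive semidefinite $n\times n$ matrix have mean $I$ and norm at most $b$, and let $0<\delta<1$. With probability at least $0.99$, the average of $O(b\delta^{-2}\log 2n)$ independent copies is within $\delta$ of $I$ in norm.
\end{lemma}

\begin{lemma}[\cite{PS}]\label{le:ps}
For positive semidefinite $B$ and $\widehat B$ we have $\|B^{1/2}-\widehat B^{1/2}\|_F^2\le\|B-\widehat B\|_1$.
\end{lemma}

The algorithm has three stages, with accuracies $\delta_1\le1/2$ and $\delta_2$ to be chosen later.

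\emph{Stage 1: whiten the data.} Average $m\bv x_i\bv x_i^T+\alpha I$ over uniformly random $i$, and call the result $\widetilde\Sigma$. By (P3) and Lemma~\ref{le:ch}, $O(\mu\delta_1^{-2}\log2n)$ samples give
\begin{equation}\label{eq:white}
 \|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|\le\delta_1 .
\end{equation}
Put $Y=X\widetilde\Sigma^{-1/2}$. Then $\|Y\|^2\le2$ and $|Y_{il}|\le\sqrt{2\mu/m}$. One query gives a row of $Y$.

\emph{Stage 2: estimate $B=\Phi\Phi^T$, where $\Phi=Y^TZ$.} One query gives $Q_i$, and $k_{\max}$ more determine the $i$th row $w$ of $W$. Comparing $w$ with the uniform weights in Eq.~(\ref{eq:fit}) shows that $\|w\|^2\le\kappa_{\max}/|Q_i|$. So Lemma~\ref{le:qsvt} applies to $G=I-W$ with $s=k_{\max}+1$, $b=\sqrt{\kappa_{\max}}$ and $\delta=\delta_2$. By (P2),
\[
 \|p(\sqrt M)-ZZ^T-\bv 1\bv 1^T/m\|\le\delta_2 .
\]
A uniform superposition over $i$, followed by a controlled rotation, prepares a state whose flagged part is $Y_{\cdot l}/\sqrt{2\mu}$. Use one such preparation on each side of the unitary of Lemma~\ref{le:qsvt}, with separate flags. The resulting circuit has all-zero amplitude
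\begin{equation}\label{eq:amp}
 Y_{\cdot l}^T\,p(\sqrt M)\,Y_{\cdot l'}/(2\mu).
\end{equation}
We estimate it to within $\delta_2/\mu$ by Lemma~\ref{le:ae}. The numbers $\bv 1^TY_{\cdot l}/\sqrt m$ are means of quantities bounded by $\sqrt{2\mu}$, and we estimate them to within $\delta_2$ by sampling. Subtracting their products gives a symmetric matrix $\widetilde B$ that agrees with $B$ to within $O(\delta_2)$ in every entry. Each estimate is made to fail with probability at most $1/(100n^2)$.

\emph{Stage 3: factor.} Let $\widehat B=\widehat\Phi\widehat\Phi^T$, with $\widehat\Phi\in\mathbb R^{n\times d}$, be the positive semidefinite matrix of rank at most $d$ that is nearest to $\widetilde B$ in Frobenius norm. Output $\widetilde A=\widetilde\Sigma^{-1/2}\widehat\Phi$.

\subsubsection{Complexity analysis}

Since $B$ is a candidate in stage 3, $\|\widehat B-B\|_F=O(n\delta_2)$. The difference has rank at most $2d$, so $\|\widehat B-B\|_1=O(n\sqrt d\,\delta_2)$. Polar decomposition gives
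$\|\Phi^T\widehat\Phi\|_1=\|B^{1/2}\widehat B^{1/2}\|_1\ge\Tr(B^{1/2}\widehat B^{1/2})$. With Lemma~\ref{le:ps}, this yields
\begin{align*}
 \min_O\|\widehat\Phi-\Phi O\|_F^2&=\Tr B+\Tr\widehat B-2\|\Phi^T\widehat\Phi\|_1\\
 &\le\|B^{1/2}-\widehat B^{1/2}\|_F^2=O(n\sqrt d\,\delta_2).
\end{align*}
Now $\widetilde\Sigma^{-1/2}\Phi=\widetilde\Sigma^{-1}X^TZ$ and $\|\Sigma^{-1/2}X^TZ\|_F\le\sqrt d$. By Eq.~(\ref{eq:white}),
\[
 \|\Sigma^{1/2}(\widetilde A-AO)\|_F\le\sqrt2\,\|\widehat\Phi-\Phi O\|_F+2\delta_1\sqrt d .
\]
It suffices to take $\delta_1=\epsilon/(4\sqrt d)$ and $\delta_2$ a small constant times $\epsilon^2/(n\sqrt d)$. The gap enters only through $\deg p$, which is linear in $1/\Delta$. This proves the quantum part of Theorem~\ref{th:alg}.

For the classical part we replace amplitude estimation by the light-cone method of \cite{SF}. For uniformly random $i$, the variable $mY_{il}\,[p(\sqrt M)Y_{\cdot l'}]_i$ has mean $Y_{\cdot l}^Tp(\sqrt M)Y_{\cdot l'}$ and second moment at most $4\mu$. A median of means over $O(\mu\delta_2^{-2}\log2n)$ samples therefore gives the required estimate. The matrix $p(\sqrt M)$ is a polynomial in $M$ of degree $(\deg p)/2$. Each sample is thus determined by the points within $\deg p+1$ steps of $i$, and there are at most $K(\deg p+1)^D$ of them. This completes the proof of Theorem~\ref{th:alg}.

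\subsection{Data sets with a prescribed weight matrix $W$}
\label{sec:real}

Consider the torus $\mathbb Z_{L_1}\times\cdots\times\mathbb Z_{L_D}$, where every $L_a$ is a multiple of $8$. Each site carries two \emph{nodes} $v=(v_1,\dots,v_D,\chi)$, with $\chi=\pm1$. Two distinct nodes are \emph{adjacent}, written $j\sim v$, if their sites differ by $\pm1$ in at most two coordinates and agree in the others. Every node has $g=4D^2+1$ adjacent nodes.

A real matrix $S$ indexed by the nodes is \emph{admissible} if
\[
 S_{vj}=0\ \text{ unless } j\sim v,\qquad S\bv 1=\bv 1,\qquad \sum_j|S_{vj}|\le3 .
\]
We are also given a \emph{label} for each node, which is a unit vector $\bv h_v\in\mathbb R^3$.

\subsubsection{Construction details}

Each node becomes a cluster made of one core point and $g$ branches. The cores sit near a flat torus and do not depend on $S$. The branches are displaced slightly, in just the way that makes the least-squares fit at the core return a multiple of the given row of $S$. We use the constants
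\begin{gather*}
 k=2g,\qquad \Gamma=1+gk,\qquad \eta=1/(1000g),\\
 \omega=1-\eta,\qquad \rho=8/5,\qquad \tau=1/100 .
\end{gather*}

We first color the nodes. Let $P$ be the least prime above $\max\{D,4\}$, and let $\bar v_a\in\{0,1,2,3\}$ be the residue of $v_a$ modulo $4$. The color $c(v)$ consists of the four numbers $\sum_{a=1}^D a^e\bar v_a \bmod P$, for $e=0,1,2,3$, and the sign $\chi(-1)^{\lfloor v_1/4\rfloor}$.

A node and the nodes adjacent to it have pairwise distinct colors. Indeed, two of them on the same site differ in the sign. If they lie on different sites, their residues differ in at least one and at most four places. Any four columns of the Vandermonde matrix $(a^e)$ are independent modulo $P$, so the four numbers cannot all agree.

The ambient space is an orthogonal sum of five blocks.
\begin{enumerate}
\item The \emph{label} block $\mathbb R^3$ gives the first three coordinates.
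\item The \emph{position} block $\mathbb R^{2D}$ contains the vectors $\bv p_v$. The $a$th planar component of $\bv p_v$ is vertex number $v_a$ of a regular $L_a$-gon with unit sides, centered at the origin.
\item The \emph{color} block has an orthonormal basis $\bv e_c$.
\item The \emph{branch} block has a $g$-dimensional summand for each color $c$. It contains unit vectors $\bv f_{c,1},\dots,\bv f_{c,g}$ that form a regular simplex with sum zero.
\item The \emph{tail} block has an orthonormal basis $\bv t_1,\dots,\bv t_{k-1}$.
\end{enumerate}

The \emph{core} of $v$ is $\bv x_v=\bv p_v+\frac12\bv e_{c(v)}$. Fix $v$. For $j\sim v$, put $\bv y_j=\bv x_j-\bv x_v$ and $w_j=\eta S_{vj}$. Put
\[
 \lambda_*=\lambda+\lambda'\Big(\sum_{j\sim v}\|\bv y_j\|^2+g\rho^2\Big),
\]
which is the same for all $v$. Let $\gamma_v$ be the smaller root of
\begin{equation}\label{eq:gamma}
 \gamma(\tfrac12-\gamma)=\omega^2\tau^2+(4\lambda_*^2+\lambda_*)\sum_jw_j^2+\frac{\lambda_*\omega^2}{g}.
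\end{equation}
Define
\begin{align}
 \bv R_v&=\omega\tau\bv h_v-\gamma_v\bv e_{c(v)}-2\lambda_*\sum_jw_j\bv e_{c(j)},\label{eq:R}\\
 \bv o_v&=\frac1\omega\Big(\bv R_v-\sum_jw_j\bv y_j\Big),\label{eq:o}
\end{align}
and $\rho_v=(\rho^2-\|\bv o_v\|^2)^{1/2}$. For $b=1,\dots,g$, the $b$th branch consists of one \emph{leaf} and $k-1$ \emph{satellites}:
\begin{equation}\label{eq:leaf}
\begin{split}
 \bv x_{v,b}&=\bv x_v+\bv o_v+\rho_v\bv f_{c(v),b},\\
 \bv x_{v,b,s}&=\bv x_{v,b}+\tfrac12\bv t_s\qquad(1\le s\le k-1).
\end{split}
\end{equation}
Leaves and satellites are called \emph{auxiliary} points. Each cluster has $\Gamma$ points. The label block equals $\tau\bv h_v$ at every auxiliary point of $v$, and it vanishes at the core.

\subsubsection{Properties of the data set}

For a vector $\bv a$ indexed by the nodes, let $E\bv a$ be the vector that equals $a_v$ at every point of the cluster of $v$.

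\begin{lemma}\label{le:real}
Let $S$ be admissible and let $\lambda,\lambda'\in[0,10^{-3}]$. Use either the radius rule with $r=5/3$ or the kNN rule with $k=2g$. Then the data set above has the following properties.
\begin{enumerate}
\item[(i)] The neighbor lists do not depend on $S$ or on the labels. The intrinsic dimension is at most $D$, with $K=2\cdot3^D\Gamma$. We have $n=O(D^6)$, and (P1) holds with $k_{\max},\kappa_{\max}=O(D^4)$. For $\alpha=m$, (P3) holds with $\mu=O(D)$.
\item[(ii)] Between cores, $W_{vj}=\eta S_{vj}$. The vector $(I-W)E\bv a$ equals $\eta(I-S)\bv a$ on the cores and vanishes elsewhere.
\item[(iii)] For every $j$ less than the number of nodes,
\[
 \sigma_j(I-W)\ge\nu\min\{1,\sigma_j(I-S)\},
\]
where $\nu=c_0D^{-9}$ and $0<c_0\le1$ is an absolute constant.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}.

\subsection{Encoding a quantum circuit in the transformation matrix}
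\label{sec:circ}

Let $L\ge8$ be a power of two and let $N=L^{D-1}$. We index $\mathbb R^N$ by $u\in\mathbb Z_L^{D-1}$, and also read $u$ as a string of $q=\log_2N$ bits. Let $\ket+$ be the uniform unit vector.

A \emph{layer} is a real $N\times N$ matrix of norm at most $1$ that is a direct sum of $1\times1$ and $2\times2$ blocks. Each $2\times2$ block must act on two indices that differ by $1$ in a single coordinate. A \emph{gate} acts on one bit by a real $2\times2$ contraction, which may depend on the other bits.

Every gate is a product of $2L+1$ layers. The two indices that it couples lie on a common line of the lattice. Odd--even transposition sorting realizes any permutation of such a line with $L$ layers of swaps \cite{Knuth}. We use it, on all parallel lines at once, to bring the coupled indices next to each other. We then apply the blocks and undo the permutation.

\begin{lemma}\label{le:circ}
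Let $U$ be a product of $\ell\ge1$ orthogonal layers, and let $\phi=\bra+U\ket+$. There is an NPE instance with the parameters of Lemma~\ref{le:real}(i) and with
\begin{gather*}
 d=1,\qquad \alpha=m=2\Gamma TN,\\
 \theta=\Delta=\nu/(8T),\qquad T=O(\ell+qL),
\end{gather*}
such that every solution $\widetilde A\in\mathbb R^n$ with $\epsilon\le10^{-5}$ satisfies
\[
 |\widetilde A_2/\widetilde A_1-\phi|\le0.03 .
\]
Suppose that some layers are diagonal matrices of unknown signs and that the others are known. Then each query, and each read of the data structure of \cite{KP}, can be answered by looking up at most one sign.
\end{lemma}

\subsubsection{Construction details}

The projector $\ket+\bra+$ is the product of $q$ gates, each of which averages over one bit. It is therefore a product of $q(2L+1)$ doubly stochastic layers, which we call the averaging layers. Let $T_0$ be the least multiple of $8$ that is at least $2\ell+q(2L+1)$, and let $T=3T_0$. Define $U_1,\dots,U_T$ by the following schedule:
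\begin{enumerate}
\item $T_0$ identity layers, called \emph{window 1};
\item the layers of $U$;
\item $T_0$ identity layers, called \emph{window 2};
\item the layers of $U^T$, then the averaging layers, then identity layers up to time $T$.
\end{enumerate}
Let $V_t=U_t$ for the averaging layers and $V_t=I$ otherwise. Then $V_t\bv 1=\bv 1$ and
\begin{equation}\label{eq:loop}
 U_T\cdots U_1=V_T\cdots V_1=\ket+\bra+ .
\end{equation}

We apply Sec.~\ref{sec:real} to the torus $\mathbb Z_T\times\mathbb Z_L^{D-1}$, whose nodes are $(t,u,\chi)$. Let $\zeta=10^{-3}\Delta$. The only nonzero entries of $S$ are
\begin{equation}\label{eq:S}
 S_{(t,u,\chi),(t-1,u',\chi')}=\tfrac12\big[V_t+(1-\zeta)\chi\chi'U_t\big]_{uu'} .
\end{equation}
The rows sum to $1$, and the absolute row sums are at most $1+\sqrt2$. So $S$ is admissible. The label of $(t,u,\chi)$ is $(\chi,0,0)$ in window 1, $(0,\chi,0)$ in window 2, and $(0,0,1)$ otherwise.

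\subsubsection{Analysis of the embedding}

\emph{The spectrum.} Let $S_U$ be the cyclic operator $(S_U\psi)_t=U_t\psi_{t-1}$, and define $S_V$ in the same way. The matrix $S$ acts as $S_V$ on vectors that are even in $\chi$, and as $(1-\zeta)S_U$ on vectors that are odd in $\chi$.

By Eq.~(\ref{eq:loop}), the history $\psi^*_t=U_t\cdots U_1\ket+$ is fixed by $S_U$, and $\|\psi^*_t\|=1$ for all $t$. Take any $\psi$ and let $\beta=(I-S_U)\psi$. Iterating $\psi_t=U_t\psi_{t-1}+\beta_t$ gives
\[
 \psi_t=U_t\cdots U_1\psi_0+e_t,\qquad \|e_t\|\le\sqrt T\|\beta\| .
\]
At $t=T$ this reads $\psi_0=\langle+|\psi_0\rangle\ket++e_T$. Hence $\|\psi_t-\langle+|\psi_0\rangle\psi^*_t\|\le2\sqrt T\|\beta\|$ for all $t$. So $\psi$ is within $2T\|\beta\|$ of a multiple of $\psi^*$, and $\sigma_1(I-S_U)\ge1/(2T)$. The same argument applies to $S_V$.

The factor $1-\zeta$ makes $I-S$ invertible on the odd vectors, and it moves each singular value by at most $\zeta$. Thus $\sigma_1(I-S)>0$ and $\sigma_2(I-S)\ge1/(3T)$. Lemma~\ref{le:real}(iii) gives
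\[
 \sigma_1(I-W)>0,\qquad \sigma_2(I-W)\ge\tfrac83\Delta .
\]
Let $\bv z^*$ be the unit vector that equals $\chi\psi^*_t(u)/\sqrt{2\Gamma T}$ on the cluster of $(t,u,\chi)$. It is orthogonal to $\bv 1$, and $\|(I-W)\bv z^*\|\le\zeta$ by Lemma~\ref{le:real}(ii). Hence $\sigma_1(I-W)\le\zeta$, which proves (P2). The component of $\bv z^*$ orthogonal to $\bv z_1$ has norm at most $\zeta/(2\Delta)$. With a suitable sign for $\bv z_1$, we get
\begin{equation}\label{eq:z}
 \|\bv z_1-\bv z^*\|\le10^{-3}.
\end{equation}

\emph{The first two features.} For $l=1,2$, the column $X_{\cdot l}$ equals $\tau\chi$ at the auxiliary points of window $l$ and vanishes elsewhere. We claim that it is orthogonal to every other column.
\begin{itemize}
\item The three label columns have disjoint supports.
\item The position blocks agree on the clusters of $(t,u,+1)$ and $(t,u,-1)$, while $X_{\cdot l}$ changes sign.
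\item The map $(t,u,\chi)\mapsto(t+4,u,-\chi)$ preserves all colors. If $t$ and $t+4$ lie in the same window, it also carries one row of $S$ to the other. By Eqs.~(\ref{eq:gamma})--(\ref{eq:leaf}), it then preserves $\|\bv o_v\|$ and the color, branch and tail blocks, while $X_{\cdot l}$ changes sign. Since $8$ divides $T_0$, the nodes of a window split into such pairs.
\end{itemize}
Put $c_1=\frac\tau3(1-1/\Gamma)$, so that $c_1>0.0032$. Put $\phi_1=1$ and $\phi_2=\phi$. The history equals $\ket+$ in window 1 and $U\ket+$ in window 2. Summing over the auxiliary points gives
\begin{equation}\label{eq:feat}
 \|X_{\cdot l}\|^2=\tau c_1m,\qquad X_{\cdot l}^T\bv z^*=c_1\phi_l\sqrt m .
\end{equation}
By the claim, the only nonzero entry in row $l$ of $\Sigma$ is $\Sigma_{ll}=(1+\tau c_1)m$. Equations~(\ref{eq:A}), (\ref{eq:z}) and (\ref{eq:feat}) now give
\begin{equation}\label{eq:Al}
 \big|(1+\tau c_1)\sqrt m\,A_l-c_1\phi_l\big|\le10^{-5}.
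\end{equation}
By Eq.~(\ref{eq:err}), $\pm\widetilde A_l$ is within $\epsilon/\sqrt{\Sigma_{ll}}$ of $A_l$, with the same sign for both $l$. So Eq.~(\ref{eq:Al}) holds for $\pm\widetilde A_l$ with right side $2.1\times10^{-5}$, which is less than $c_1/100$. The ratio $\widetilde A_2/\widetilde A_1$ is then within $0.02/0.99<0.03$ of $\phi$.

\emph{Queries.} The cluster of $v$ depends on $S$ only through row $v$, which involves at most one unknown sign. Flipping that sign exchanges two entries of the row, and these belong to two nodes on a common site. By Eqs.~(\ref{eq:gamma})--(\ref{eq:leaf}), the only effect is to exchange two color coordinates of the auxiliary points of $v$. So the row norms of $X$ do not depend on the signs, and neither do the neighbor lists. This proves Lemma~\ref{le:circ}.

\subsection{The total complexity and comparison}
\label{sec:total}

The lower bounds in this section hold with $d=1$ and $\alpha=m$, under either neighbor rule, and for all $\lambda,\lambda'\in[0,10^{-3}]$.

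\begin{theorem}\label{th:fixed}
Fix $D\ge1$ and $0<\epsilon\le10^{-5}$. Fix constant bounds on $n,k_{\max},\kappa_{\max},\mu$ and $K$ that are large enough in terms of $D$. On data of intrinsic dimension at most $D$, as $\Delta\to0$, the NPE problem has quantum query complexity $\Theta(1/\Delta)$. Its randomized query complexity $\mathsf R$ satisfies
\[
 \Delta^{-D}\,2^{-O(\sqrt{\log(1/\Delta)})}\le\mathsf R\le O(\Delta^{-D}).
\]
\end{theorem}

In the \emph{succinct} NPE problem, queries are answered by a given classical circuit. The numbers $n,k_{\max},\kappa_{\max},\mu$ and $1/\Delta$ are bounded by the input length, and $d=1$ and $\alpha=m$. We are promised that $m|A_1A_2|\ge10^{-6}$, and must decide the sign of $A_1A_2$.

\begin{theorem}\label{th:bqp}
(a) There are NPE instances with $\epsilon=10^{-5}$, and with $n,k_{\max},\kappa_{\max},\mu,1/\Delta\le\polylog(m)$, that are solved with $\polylog(m)$ quantum queries and gates but need $m^{1-O(1/\log\log m)}$ randomized queries.

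(b) The succinct NPE problem is complete for (promise) BQP.
\end{theorem}

The classical hardness comes from the following result. Let $\mathsf H$ be the normalized $N\times N$ Hadamard matrix.

\begin{lemma}[\cite{BS}, Theorem 1.3]\label{le:bs}
Let $s\ge2$ and $\delta=2^{-5s}$. Let $\Lambda_1,\dots,\Lambda_s$ be diagonal matrices of unknown signs, and let $F=\Lambda_1\mathsf H\Lambda_2\cdots\mathsf H\Lambda_s$. A randomized algorithm that distinguishes $\bra+F\ket+\ge\delta$ from $|\bra+F\ket+|\le\delta/2$, with error at most $1/3$, must query
$\Omega\big(s^{-29}(N/\log(sN))^{1-1/s}\big)$ signs.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Both upper bounds follow from Theorem~\ref{th:alg}.

For the quantum lower bound, use Lemma~\ref{le:circ} in dimension one, where $N=1$. Let the layers be $\ell$ unknown signs. Then $\phi$ is their product and $\Delta=\Theta(1/\ell)$. A quantum query to the data is simulated with two queries to the signs. Parity needs $\ell/2$ quantum queries \cite{Beals}, so the bound $\Omega(1/\Delta)$ follows for every $D$. This also gives the classical bound for $D=1$.

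Now let $D\ge2$. Write each $\Lambda_i$ in Lemma~\ref{le:bs} as a product of $L$ diagonal layers of unknown signs. Each original sign is then the product of a block of $L$ new signs. An algorithm that makes $t$ queries to the new signs can be simulated with $t/L$ queries to the original ones. To do so, answer the first $L-1$ distinct requests in each block at random, and query the original sign only when the last member of the block is requested.

We next amplify the gap of Lemma~\ref{le:bs} to a constant. Write $\bra+F\ket+=\sin\vartheta$ with $|\vartheta|\le\pi/2$. Let $\mathsf J=2\ket+\bra+-I=\mathsf H(2\ket0\bra0-I)\mathsf H$. For odd $j<1/\delta$, let
\[
 U^{(j)}=(F\mathsf JF^T\mathsf J)^{(j-1)/2}F .
\]
The factor in parentheses is the rotation used in amplitude amplification, so $|\bra+U^{(j)}\ket+|=|\sin j\vartheta|$. If $|\sin\vartheta|\le\delta/2$, this is at most $1/2$ for every such $j$. If $\sin\vartheta\ge\delta$, take the least odd $j$ with $j\vartheta\ge3/4$. Then $j<1/\delta$ and $j\vartheta\le9/4$, so $\sin j\vartheta>0.68$. Estimates with error $0.03$ separate the two cases.

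Each $U^{(j)}$ is a product of $O(2^{5s}sqL)$ orthogonal layers, and we pad them all to the same length. Apply an NPE algorithm to the instance of Lemma~\ref{le:circ} for each $j$, with $O(s)$ repetitions. This solves the problem of Lemma~\ref{le:bs} with $2^{O(s)}$ calls. Therefore
\begin{equation}\label{eq:lb}
 \mathsf R\ge L\,2^{-O(s)}\Big(\frac{N}{\log(sN)}\Big)^{1-1/s},
 \quad T=2^{O(s)}qL .
\end{equation}
Take $s=\lceil\sqrt{\log_2L}\,\rceil$. Then $\mathsf R\ge L^D2^{-O(\sqrt{\log L})}$, and the gap is $\nu/(8T)=L^{-1}2^{-O(\sqrt{\log L})}$. Given $\Delta$, choose the largest $L$ for which this gap is at least $\Delta$. The stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bqp}]
(a) The constants in Eq.~(\ref{eq:lb}) do not depend on $D$. Take $L=8$ and $s=\lceil\log_2D\rceil$, and let $D$ grow. Then $T=\poly(D)$ and $m=8^{D-1}\poly(D)$. All the parameters of the instance are $\poly(D)=\polylog(m)$, so Theorem~\ref{th:alg} gives the quantum bound. Equation~(\ref{eq:lb}) gives $\mathsf R\ge m^{1-1/s}/\polylog(m)$.

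(b) Since $\Sigma\succeq mI$, we have $\sqrt m\,\|A\|\le1$. Theorem~\ref{th:alg} with $\epsilon=10^{-7}$ therefore determines $mA_1A_2$ to within $3\times10^{-7}$ in polynomial time. So the problem is in BQP.

For hardness, let $\mathcal C$ be a circuit of Hadamard, NOT and Toffoli gates on $q=3(D-1)$ qubits, applied to $\ket0$. Such circuits are universal for BQP \cite{Shi}. Let $\Omega$ be the diagonal layer that is $+1$ where the output bit is $1$ and $-1$ elsewhere. Take $L=8$ and $U=\mathsf H\mathcal C^T\Omega\,\mathcal C\mathsf H$. Then $\phi=2\Pr[\text{accept}]-1$, so $\phi\ge1/3$ or $\phi\le-1/3$. By Eq.~(\ref{eq:Al}), $mA_1A_2$ has the sign of $\phi$ and magnitude above $3\times10^{-6}$.

The formulas of Secs.~\ref{sec:real} and \ref{sec:circ} give the neighbor lists in polynomial time, and the coordinates to any polynomial number of bits. Rounding the coordinates leaves the neighbor lists unchanged, because all the distance comparisons in Appendix~\ref{app} have constant slack. The norms $\|\bv x_i\|$, the inverses of the matrices $C^{(i)}+\lambda_iI$, and $1/\Delta$ are polynomially bounded. So rounding changes $W$, $\bv z_1$ and $\sqrt m\,A$ by exponentially small amounts. Promise (P2) holds with slack, and (P1) and (P3) persist after doubling $\kappa_{\max}$ and $\mu$.
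\end{proof}

The hardness does not depend on spectral regression. It applies to LLE, and to the original form of NPE \cite{He}. The latter minimizes $\|(I-W)X\bv a\|$ subject to the embedding $X\bv a$ being a centered unit vector.

\begin{corollary}\label{cor}
Consider the task of estimating the two correlations $X_{\cdot l}^T\bv z/\|X_{\cdot l}\|$, $l=1,2$, to within $0.004$ and up to a common sign. The lower bounds and the BQP-hardness in Theorems~\ref{th:fixed} and \ref{th:bqp} hold for this task when $\bv z$ is the first LLE coordinate. They also hold when $\bv z$ is the first embedding coordinate of the original, unregularized NPE, if $m$ sparse features are appended to the data.
\end{corollary}

\begin{proof}
By Eqs.~(\ref{eq:z}) and (\ref{eq:feat}), the correlations of $\bv z_1$ are within $10^{-3}$ of $\sqrt{c_1/\tau}\,\phi_l$. Since $\sqrt{c_1/\tau}>0.56$, the ratio of the estimates is within $0.03$ of $\phi$. The reductions above then apply unchanged.

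For the second claim, build the instance with $\lambda=10^{-3}$ and $\lambda'=0$, and let $X'=(X,\sqrt\lambda\,I_m)$. All squared distances grow by $2\lambda$, so the neighbor sets are unchanged if $r^2$ is raised by $2\lambda$. The unregularized objective for $X'$ equals Eq.~(\ref{eq:fit}) for $X$ plus the constant $\lambda$, so $W$ is unchanged too. Finally, $X'$ has rank $m$. Hence $X'\bv a$ ranges over all of $\mathbb R^m$, and the optimal embedding is $\pm\bv z_1$.
\end{proof}

On these instances, stages 2 and 3 of Sec.~\ref{sec:alg}, applied to the two normalized columns, estimate the correlations with $O(\poly(D)/\Delta)$ quantum queries. So the separations hold for these tasks as well.

\begin{table}[htb]
\caption{\label{tab}Complexity of NPE. The first row is the running time of \cite{Pan} with its other parameters suppressed. The other rows are query complexities.}
\begin{ruledtabular}
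\begin{tabular}{lcc}
Setting & Quantum & Classical\\ \hline
Pan et al.\ \cite{Pan} & $\widetilde O(m^{3/2})$ & no lower bound\\
Fixed dimension $D$ & $\Theta(\Delta^{-1})$ & $\Delta^{-D+o(1)}$\\
Theorem~\ref{th:bqp}(a) & $\polylog(m)$ & $m^{1-o(1)}$
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab} summarizes the results. The hard instances of Theorem~\ref{th:fixed} have $m=\Delta^{-D+o(1)}$ points. On them the quantum algorithm makes $m^{1/D+o(1)}$ queries, while every classical algorithm needs $m^{1-o(1)}$.

The settings in the table differ. Pan et al.\ build the neighbor lists themselves, output quantum states, and have polylogarithmic dependence on $n$. We assume the lists and the threshold $\theta$, output a classical matrix, and have polynomial dependence on $n$. The separations do not come from giving the quantum algorithm a stronger oracle. In all our hard instances the lists can be computed from the index $i$ alone, so the quantum algorithm needs only the entry oracle of \cite{Pan}, and the classical algorithm knows the lists for free.

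\section{Conclusion}
\label{sec:4}

We have determined the worst-case quantum query speedup for NPE. On data of intrinsic dimension $D$ it is the $D$th power, up to a subpolynomial factor. There is thus no query speedup in $\Delta$ for curves, a quadratic one for surfaces, and an exponential one when the dimension is logarithmic in $m$. For succinct data, a polynomial-time classical algorithm for NPE would imply $\mathrm{BPP}=\mathrm{BQP}$. The same hardness holds for LLE, which gives a provable quantum advantage for a nonlinear DR method.

These are worst-case statements, and the query bounds do not count the cost of loading explicit data into memory. The hard point clouds lie within distance $O(r)$ of a flat torus, but their displacements at that scale are designed. We make no claim about independent samples from a smooth manifold, and it would be interesting to know whether any superquadratic speedup survives there. Lemma~\ref{le:real} may also be useful for other methods that are built on reconstruction weights.

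\appendix
\section{The proof of Lemma~\ref{le:real}}
\label{app}

\subsection{The neighbor sets}

Nonconsecutive vertices of a regular polygon with at least $8$ unit sides are at distance at least $2\cos(\pi/8)>\sqrt3$. So $\|\bv p_j-\bv p_v\|^2\le2$ for adjacent nodes, and $\|\bv p_j-\bv p_v\|^2\ge3$ for distinct nonadjacent ones. In particular $\|\bv y_j\|^2\le5/2$. Since $g\ge5$, this gives $\lambda_*\le g/180$.

We have $\sum_j|w_j|\le3\eta$, so the right side of Eq.~(\ref{eq:gamma}) is at most $0.0057$. The root therefore exists and satisfies $0<\gamma_v\le0.012$. It follows that $\|\bv R_v\|\le0.016$ and $\|\bv o_v\|\le0.02$. The position block of $\bv o_v$ has norm at most $3\sqrt2\,\eta/\omega\le0.001$. The distances between data points are as follows.
\begin{itemize}
\item Points in the clusters of distinct nonadjacent nodes are at distance at least $\sqrt3-0.002>1.7$, by the position block.
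\item Adjacent cores are at distance at most $\sqrt{5/2}<1.6$.
\item Let $j\sim v$. An auxiliary point of $v$ and any point of the cluster of $j$ have squared distance at least $\rho_v^2+(1/\sqrt2-0.04)^2>1.7^2$. The two terms come from the branch and color blocks, since $c(j)\ne c(v)$.
\item Points in different branches of one cluster are at distance at least $\sqrt2\,\rho_v>2$.
\item Points in the same branch are at distance at most $1/\sqrt2$.
\item A core is at distance $1.6$ from its leaves and $\sqrt{2.81}\in(5/3,1.7)$ from its satellites.
\end{itemize}
So under both rules the neighbors of a core are the $g$ adjacent cores and its own $g$ leaves. The neighbors of a leaf are its $k-1$ satellites and its core. The neighbors of a satellite are the other $k-1$ points of its branch and, under the kNN rule only, its core.

These lists do not depend on $S$ or the labels, and $k_{\max}\le g+gk$. Neighbors lie in the same cluster or in adjacent clusters, so $R$ steps reach at most $2\Gamma(2R+1)^D$ points. There are at most $2P^4=O(D^4)$ colors, so $n=O(D^6)$.

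\subsection{Conditioning and leverage}

Each $C^{(i)}+\lambda_iI$ has norm $O(k)$. We bound the least eigenvalue of $C^{(i)}$ from below.

At a core, consider
\[
 \bv y=\sum_ja_j\bv y_j+\sum_ba'_b\big(\bv o_v+\rho_v\bv f_{c(v),b}\big).
\]
The label block gives $|\sum_ba'_b|\le\|\bv y\|/\tau$. The branch block shows that the part of $a'$ orthogonal to $\bv 1$ has norm at most $\|\bv y\|$. Hence $\|a'\|$ and the norm of the second sum are $O(\|\bv y\|)$. The first sum then has norm $O(\|\bv y\|)$ as well. Its coordinate along $\bv e_{c(j)}$ is $a_j/2$, so $\|a\|=O(\|\bv y\|)$. The least eigenvalue is thus $\Omega(1)$.

At a leaf, $C^{(i)}$ is diagonal, with entries $1/4$ and $\rho^2$.

At the satellite $\bv x_{v,b,s}$, a combination of the neighbor directions has the form
\[
 \bv y=-\tfrac12\bar a\,\bv t_s+\tfrac12\sum_{s'\ne s}a_{s'}\bv t_{s'}+a_v(\bv x_v-\bv x_{v,b}).
\]
Here $\bar a$ is the sum of all the coefficients, including that of the leaf. The terms are orthogonal, so the coefficient vector has norm $O(\sqrt k\|\bv y\|)$. The least eigenvalue is $\Omega(1/k)$. Altogether $\kappa_{\max}=O(k^2)=O(D^4)$.

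For (P3), let $X_0$ be the matrix obtained by replacing every point of the cluster of $v$ with $\bv p_v$. Corresponding rows of $X$ and $X_0$ are within distance $3$. By the symmetry of the polygons, every row of $X_0$ has leverage $2D/m$. For any $\bv a\in\mathbb R^n$, therefore,
\begin{align*}
 |\bv x_i^T\bv a|&\le\sqrt{2D/m}\,\|X_0\bv a\|+3\|\bv a\|\\
 &\le\sqrt{2D/m}\,\big(\|X\bv a\|+3\sqrt m\|\bv a\|\big)+3\|\bv a\| .
\end{align*}
When $\alpha=m$, both $\|X\bv a\|$ and $\sqrt m\|\bv a\|$ are at most $\|\Sigma^{1/2}\bv a\|$. So $\mu=(4\sqrt{2D}+3)^2$ suffices. This proves (i).

\subsection{The weights}

Every leaf is at distance exactly $\rho$ from its core, so the regularizer at a core is $\lambda_*$. Let $\bar w$ put weight $w_j$ on each adjacent core $j$ and weight $\omega/g$ on each leaf. These weights sum to $\eta+\omega=1$. The simplex vectors sum to zero, so the weighted sum of the neighbor directions is
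\[
 \sum_jw_j\bv y_j+\omega\bv o_v=\bv R_v .
\]
By Eq.~(\ref{eq:R}) and the distinctness of the colors, the entry of $(C^{(v)}+\lambda_*I)\bar w$ at an adjacent core $j$ is
\[
 \bv y_j^T\bv R_v+\lambda_*w_j=\gamma_v/2 .
\]
The entries at the leaves share a common value $\gamma'=\bv o_v^T\bv R_v+\lambda_*\omega/g$. Taking the inner product with $\bar w$ gives
\[
 \eta\gamma_v/2+\omega\gamma'=\|\bv R_v\|^2+\lambda_*\|\bar w\|^2=\gamma_v/2,
\]
where the last equality is Eq.~(\ref{eq:gamma}). So $\gamma'=\gamma_v/2$. All the entries are equal, and hence $\bar w$ is the minimizer of Eq.~(\ref{eq:fit}).

At a leaf, the weights are inversely proportional to the diagonal entries $1/4+\lambda_i$ and $\rho^2+\lambda_i$. They are positive, and the core receives at least $1/(11k)$.

At a satellite, the objective on the constraint set is
\[
 \tfrac14+\lambda_iw_{\rm leaf}^2+(\tfrac14+\lambda_i)\sum_{s'}w_{s'}^2+(\rho^2+\lambda_i)w_v^2 ,
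\]
where the last term is absent under the radius rule. The minimizer is nonnegative. Its largest weight is on the leaf, so that weight is at least $1/k$.

Let $W'$ be the restriction of $W$ to the auxiliary rows and columns. It is nonnegative and block diagonal, with one $k\times k$ block for each branch. From any auxiliary point, the walk with these weights reaches the core within two steps with probability at least $1/(11k^2)$. So the row sums of $(I-W')^{-1}$ are at most $22k^2$, and
\begin{equation}\label{eq:aux}
 \|(I-W')^{-1}\|\le22k^{5/2}.
\end{equation}

\subsection{The singular values}

Write any vector on the data points as $\bv z=E\bv a+\boldsymbol\xi$, where $\bv a$ lists its values at the cores and $\boldsymbol\xi$ is supported on the auxiliary points. Each auxiliary row of $W$ is supported in its own cluster and sums to $1$. Listing the cores first, we obtain
\[
 (I-W)\bv z=
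 \begin{pmatrix}\eta I&-J\\0&I-W'\end{pmatrix}
 \begin{pmatrix}I-S&0\\0&I\end{pmatrix}
 \begin{pmatrix}\bv a\\ \boldsymbol\xi\end{pmatrix}.
\]
Here $(J\boldsymbol\xi)_v=(\omega/g)\sum_b\xi_{v,b}$, so $\|J\|\le1$. Setting $\boldsymbol\xi=0$ completes the proof of (ii).

By Eq.~(\ref{eq:aux}), the inverse of the first factor has norm $O(\eta^{-1}k^{5/2})=O(k^{7/2})$. The map $(\bv a,\boldsymbol\xi)\mapsto\bv z$ has norm at most $\sqrt\Gamma+1=O(k)$. So each singular value of $I-W$ is at least $\Omega(k^{-9/2})$ times the corresponding singular value of the middle factor. The $j$th singular value of that factor is at least $\min\{1,\sigma_j(I-S)\}$. Since $k=O(D^2)$, this proves (iii). \qed

\end{document}
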